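# Training with Fewer Random Bits: Stochastic Rounding, Batch Size, and One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent thresholds, the mean squared error that stochastic rounding (SR) adds to a gradient decays as $1/b$ in the batch size $b$. Hardware instead takes its thresholds from a small pseudorandom generator. We ask which generators preserve this law. We show that the rounding errors of a floating-point backward pass can evaluate any Boolean circuit, whatever the thresholds are, so a network can observe its generator and try to predict it. Consequently, **an efficient generator that preserves the $1/b$ law on all polynomial-size networks exists if and only if one-way functions exist**. Two unconditional results hold for both floating-point and uniform grids. Every linear generator with an $s$-bit key, including every shift register, has a constant error floor at depth $O(s)$. Among all generators, the best worst-case floor on networks of size $P$ is $\min(1,P/2^s)$, up to factors of $s$ and $\log P$.

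## 1 Introduction

Low-precision training relies on rounding errors that average out. Liu et al. (2025) make this quantitative: the variance due to SR in the backward pass falls as $1/b$, so a larger batch can pay for a shorter mantissa. Their analysis draws every threshold independently. Their hardware estimate, which makes SR almost free, uses a 6-bit linear feedback shift register (LFSR).

These two models differ in a way that matters for backpropagation. The number rounded in one layer depends on the thresholds used in the preceding layers. If all thresholds come from one key, that number can be correlated with its own threshold, and no batch size removes the resulting bias. How large can this bias be? Does a longer register remove it? What must a generator do to be safe for every network?

The analyses of SR with limited randomness that we know reduce the number of bits per threshold, or share thresholds within a layer. They keep successive stages independent, and so exclude this effect by assumption.

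We answer these questions in the worst case over numerically stable networks. Our contributions are:

- **Rounding errors compute.** A linear floating-point backward pass can simulate any Boolean circuit for every choice of thresholds. Its weights are powers of two and its Jacobians are bounded (Lemma 3).
- **Linear generators need a key as long as the network is deep.** An $s$-bit linear generator has a constant floor on a network of depth $s+1$ and width 3. This is tight up to a logarithmic factor (Theorem 1).
- **One key bit doubles the useful batch size.** The best generator supports batches of size about $2^s/P$ (Theorem 2).
- **Efficient generators require cryptography.** In floating point, their existence is equivalent to that of one-way functions (Theorem 3).

## 2 Related Works

### 2.1 Quantized Backpropagation

Chen et al. (2020) show that independent stochastic quantizers give an unbiased backward pass, and they bound its variance. Liu et al. (2025) add the dependence on batch size. Wang and Mahoney (2026) derive scaling laws for SR in a linear model. The property behind such results is that each rounding error has mean zero given the earlier ones (Connolly et al., 2021).

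### 2.2 Stochastic Rounding with Limited Randomness

El Arar et al. (2025) analyze thresholds with $r$ independent bits, which bias each rounding by at most $2^{-r}$ of a grid step. Fitzgibbon and Felix (2025) study the bias of few-bit implementations. Wang et al. (2026) share a threshold across the channels of a token while keeping layers independent. El Arar et al. (2026) survey hardware, including LFSR designs. Our counterexamples round only grid points and midpoints, so one fresh bit per rounding would make them exactly unbiased.

**Definition 1 (Threshold Quantization).** Let $\epsilon\in(0,1]$. If $x$ is a grid point, then $\mathbb Q(x,\epsilon)=x$. If $x$ lies strictly between adjacent grid points $x^-<x^+$, then

$$\mathbb Q(x,\epsilon)=\begin{cases}x^+&\text{if }\epsilon\le (x-x^-)/(x^+-x^-),\\ x^-&\text{otherwise.}\end{cases}$$

We consider two grids. The *uniform grid*, used in the theory of Liu et al., is $\mathbb Z$ after rescaling. A *floating-point grid* is a finite symmetric binary format with $p\ge0$ mantissa bits. With $\lambda=2^{p+1}$, we require that it contains $0,1,2$ and has $\lambda,\lambda+2$ as adjacent points. This covers E2M1 and the formats E4M0 to E4M3 used by Liu et al.

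### 2.3 Pseudorandomness and Computation by Round-Off

Weak generators are known to break Monte Carlo simulations (Ferrenberg et al., 1992) and randomized algorithms (Karloff and Raghavan, 1993). Naor and Yogev (2015) prove an equivalence with one-way functions, similar in spirit to ours, for adversarially robust Bloom filters.

Foerster (2017) and Murphy (2023) obtain nonlinear computation from linear operations under deterministic floating-point rounding. Under SR the expected output is linear in the input, so a different encoding is needed. We store truth values in the magnitudes of errors and ignore their signs.

## 3 A Framework for Backpropagation with Generated Thresholds

We fix the forward pass and study the rounding of activation gradients. Layers are numbered in the order in which the backward pass visits them.

**Definition 2 (Backward Pass).** A *pass* of depth $n$ and width $h$ consists of a vector $g_1\in\mathbb R^h$, matrices $M_1,\dots,M_{n-1}\in\mathbb R^{h\times h}$, and a matrix $M_n\in\mathbb R^{d\times h}$. It computes

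$$\hat g_i=\mathbb Q(g_i,\epsilon_i),\qquad g_{i+1}=M_i\hat g_i,$$

with entrywise rounding, and outputs $g_{n+1}$. Its *exact output* is $M_n\cdots M_1g_1$. Its *size* is $n+h+d$ plus the number of nonzero entries in $g_1,M_1,\dots,M_n$.

Each $M_i$ is a transposed weight matrix with the activation derivative absorbed. Entries come from a fixed finite format, such as FP32, and products are accumulated exactly. We consider only passes that cannot overflow.

For a position $\nu=(i,j)$, let $e_\nu=\hat g_{ij}-g_{ij}$, and let $v_\nu$ be column $j$ of $M_n\cdots M_i$. Let $\Delta_\nu$ be the length of the largest grid interval that can contain $g_{ij}$ in its interior, or zero if $g_{ij}$ is always a grid point. The error of the pass and its *variance bound* are

$$\mathcal E=\sum_\nu e_\nu v_\nu,\qquad V=\frac14\sum_\nu\Delta_\nu^2\|v_\nu\|^2.$$

For a batch of $b$ passes of the same shape, $V$ denotes their largest variance bound, and

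$$\mathrm{MSE}_b=\mathbb E\Big\|\frac1b\sum_{k=1}^b\mathcal E_k\Big\|^2.$$

Independent uniform thresholds give $\mathrm{MSE}_b\le V/b$. This is the *$1/b$ law*.

### 3.1 Threshold Generators

**Definition 3 (Generator).** A *generator* assigns thresholds $\epsilon_{ij}=\Gamma(\kappa;n,h,i,j)$ from a key $\kappa\in\{0,1\}^s$. It is *efficient* if it runs in polynomial time when the integers are given in binary. It is *linear* if each bit $\mathbf 1\{\epsilon_{ij}\le\frac12\}$ is an affine function of $\kappa$ over $\mathbb F_2$.

A bank of LFSRs on a data-independent schedule is linear. Its key is the content of the registers when the pass begins.

We give every sample a fresh uniform key. Our lower bounds remain true under any dependence between these keys.

**Lemma 1 (Approximate Moments Suffice).** Let $\delta\le1$. Suppose that in each pass, for all $\nu\ne\nu'$,

$$|\mathbb Ee_\nu|\le\delta\Delta_\nu,\qquad |\mathbb Ee_\nu e_{\nu'}|\le\delta\Delta_\nu\Delta_{\nu'},\qquad \mathbb Ee_\nu^2\le(\tfrac14+\delta)\Delta_\nu^2.$$

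Then $\mathrm{MSE}_b\le V(1/b+8nh\delta)$.

The proof is in Appendix A.

### 3.2 Witnesses and Error Floors

We restrict our counterexamples so that exploding gradients cannot explain their failure.

**Definition 4 (Witness).** A *witness* is a pass with scalar output $Y$ such that:

1. its exact output is $0$, its variance bound is at most $1$, and $Y\in\{0,\pm1\}$;
2. its nonzero entries are signed powers of two;
3. every product of consecutive matrices has operator norm at most a constant depending only on the grid.

Its *floor* under a generator is $(\mathbb EY)^2$.

On $b$ copies of a witness, independent thresholds give $\mathrm{MSE}_b\le1/b$. Under the generator, Jensen's inequality gives $\mathrm{MSE}_b\ge(\mathbb EY)^2$ for every $b$.

The floor carries over to SGD. Train a scalar $w$ below the frozen witness, with exactly computed weight decay:

$$L(w)=\tfrac12w^2+\langle g_1,M_1^\top\cdots M_n^\top w\rangle=\tfrac12w^2.$$

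For a step size $\eta\in(0,1]$, the update is $w_{t+1}=(1-\eta)w_t-\eta\bar Y_t$, where $\bar Y_t$ is the batch mean. Independent thresholds give $\limsup_t\mathbb E|\nabla L(w_t)|^2\le\eta/b$. Under the generator, $\mathbb Ew_t\to-\mathbb EY$, so

$$\liminf_t\mathbb E|\nabla L(w_t)|^2\ge(\mathbb EY)^2\qquad\text{for every }b\text{ and }\eta.$$

## 4 Error Floor Analysis

Write $\beta_i=\mathbf 1\{\epsilon_{i1}\le\frac12\}$ and $\tau_i=2\beta_i-1$. Thus $\tau_i$ is the direction in which coordinate 1 of layer $i$ rounds a midpoint. Our witnesses observe some of these directions and guess a later one. They present a midpoint at that later position only when the guess has a chosen sign.

### 4.1 Computation by Rounding Errors

Represent *false* by $0$ and *true* by either of $\pm1$.

**Lemma 2 (A Gate That Works for Every Threshold).** Let $x,y\in\{0,\pm1\}$ and $\epsilon\in(0,1]$. Define

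$$u=\begin{cases}\mathbb Q((\lambda+1)x+y,\epsilon)-(\lambda+1)x-y&\text{(floating point)},\\[2pt] \mathbb Q(\frac{x+y}2,\epsilon)+\mathbb Q(\frac x2,\epsilon)-\mathbb Q(\frac y2,\epsilon)-x&\text{(uniform)}.\end{cases}$$

Then $|u|=|x|(1-|y|)$. If $x=1$, then $u=(1-|y|)\tau$, where $\tau=1$ for $\epsilon\le\frac12$ and $\tau=-1$ otherwise.

*Proof.* In floating point, the argument is $0$ or $\pm1$ when $x=0$. It is $\pm\lambda$ or $\pm(\lambda+2)$ when $x$ and $y$ are both nonzero. These are all grid points. In the remaining case it is $\pm(\lambda+1)$, the midpoint of an interval of length 2, and the error is $\tau$.

On the uniform grid, $\mathbb Q(k/2,\epsilon)=k/2+\frac\tau2\mathbf 1\{k\text{ odd}\}$ for integers $k$. Hence $u=\frac\tau2\big((|x|\oplus|y|)+|x|-|y|\big)=\tau|x|(1-|y|)$. ∎

Together with the constant 1, the gate $x\wedge\neg y$ generates all Boolean circuits. Both expressions for $u$ vanish in exact arithmetic, which keeps the Jacobians bounded when gates are composed. The uniform version needs three roundings with the same threshold. We call thresholds *shared* if they are equal within each layer of a pass.

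A *program* acts on Boolean registers with prescribed initial values. Register $r_0$ equals 1 and is never overwritten. Instruction $t$ is either idle, a *read* $r_1\leftarrow\beta_{3t}$, or a *gate* $r\leftarrow x\wedge\neg y$ on distinct input registers $x,y$.

**Lemma 3 (Simulation).** Consider a program with $N$ instructions and $R$ registers. Suppose its last non-idle instruction, at time $t$, is a gate $r\leftarrow r_0\wedge\neg y$ with result $C\in\{0,1\}$. On a floating-point grid, there is a witness of depth $3N$, width $R+3$ and size $O(NR)$ such that

$$Y=C\,\tau_{3t}\qquad\text{for every choice of thresholds.}$$

The same holds on the uniform grid when thresholds are shared.

Parities can be handled on either grid without sharing.

**Lemma 4 (Parity Witness).** Fix $m\ge1$. On the uniform grid, let $(n,h)=(m,3)$ and $I=\{1,\dots,m\}$. On a floating-point grid, let $(n,h)=(15m,8)$ and $I=\{15,30,\dots,15m\}$. For every generator and nonempty $T\subseteq I$, some witness of shape $(n,h)$ and size $O(m)$ has floor at least

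$$\frac14\Big(\mathbb E\prod_{i\in T}\tau_i\Big)^2.$$

Appendices B and C give the constructions.

### 4.2 Linear Generators

**Theorem 1 (Key Length of Linear Generators).**

(a) Every linear generator with $s$ key bits has a witness with floor at least $1/4$. The witness has depth $s+1$ and width 3 on the uniform grid, and depth $15(s+1)$ and width 8 in floating point. This holds for any distribution of the key.

(b) For all $n,h,b$, some linear generator with $s=2n\lceil\log_2(8nhb)\rceil$ gives $\mathrm{MSE}_b\le2V/b$ on all batches of depth $n$ and width $h$.

The proof is in Appendix D. Part (a) applies even when the period is enormous and each threshold is individually uniform.

### 4.3 Arbitrary Generators

**Theorem 2 (Optimal Floor).** On either grid there are constants $c,C>0$, depending only on the number formats, such that the following hold for all $s\ge1$ and $P\ge Cs$.

(a) Every generator has a witness of size at most $P$ with floor at least

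$$c\min\Big(1,\frac{P}{s\,2^s}\Big).$$

(b) Some generator satisfies, for all $b$ and all batches of passes of size at most $P$,

$$\mathrm{MSE}_b\le CV\Big(\frac1b+\frac{P\log P}{2^s}\Big).$$

The proof is in Appendix E. In this range, keeping $\mathrm{MSE}_b=O(V/b)$ up to a large batch size $b$ takes $\log_2(bP)\pm O(\log\log(bP))$ key bits. For deep networks, this is exponentially shorter than a linear generator allows. However, the generator in (b) is a stored random table with $2^s$ rows.

### 4.4 Efficient Generators

One-way functions here are secure against polynomial-size circuits. A function of $s$ is *negligible* if it is $s^{-\omega(1)}$.

**Theorem 3 (The $1/b$ Law and One-Way Functions).** Fix a floating-point grid.

(a) If one-way functions exist, there is an efficient generator with the following property. For every polynomial $q$, there is a negligible $\zeta$ such that
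$$\mathrm{MSE}_b\le V\big(1/b+\zeta(s)\big)$$
for all $b$ and all batches of passes of size at most $q(s)$.

(b) If one-way functions do not exist, then every efficient generator has, for infinitely many $s$, a witness of size polynomial in $s$ with floor at least $1/5$.

Part (b) also holds on the uniform grid for generators with shared thresholds.

The proof is in Appendix F. By (b), even proving that an efficient generator eventually keeps all such floors below $1/5$ would establish one-way functions, and hence $\mathrm P\ne\mathrm{NP}$.

The simulation behind (b) cannot be extended to unshared thresholds on the uniform grid.

**Proposition 1 (Independent SR on the Uniform Grid Is Not Universal).** Take a scalar-output pass of any size on the uniform grid, with independent uniform thresholds. Let $g_1$ be an affine function of uniform $x,y\in\{0,1\}^k$, and suppose the output $Y$ is an integer. Then

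$$\Pr\Big[Y\equiv\sum_{j}x_jy_j\pmod 2\Big]\le\frac12+2^{-k/2-1}.$$

The proof is in Appendix G. In floating point, the gates of Lemma 2 compute this function with probability one.

## 5 Worked Example

Suppose a 6-bit LFSR serves coordinate 1 and advances once per layer, with $\beta_{i+6}=\beta_i\oplus\beta_{i+1}$. On the uniform grid, round $\frac12$ in layers 1 and 2, and carry the difference $a=\beta_1-\beta_2$ to layer 7. Output $Y=2\mathbb Q(a/2,\epsilon_{71})-a$.

The number $a/2$ is a midpoint exactly when $\beta_7=1$, so it is never rounded down. Thus $Y=\beta_7$, which has mean $32/63$ over the nonzero register states. With independent thresholds, $Y$ has mean 0 and variance $1/2$. The following values of $\mathrm{MSE}_b$ are calculated from these distributions.

| Thresholds | $b=1$ | $b=16$ | $b=256$ | $b\to\infty$ |
|---|---|---|---|---|
| Independent | 0.500 | 0.031 | 0.002 | 0 |
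| LFSR, reseeded for every sample | 0.508 | 0.274 | 0.259 | 0.258 |

## 6 Practical Implications

### 6.1 Where to Spend Random Bits

Reseeding for every sample does not secure the $1/b$ law, since all our lower bounds allow it. Fresh randomness for every layer does, even with a linear generator (Theorem 1(b)). When one short key must serve all layers, a pseudorandom function of the position gives the guarantee (Theorem 3(a)).

### 6.2 Testing a Rounding Unit

Tests that round fixed inputs cannot detect the bias studied here, because it requires inputs that depend on earlier roundings. The example also shows that single-sample error can look normal. The parity witness, run at a large batch size, is a small test that exposes the bias.

## 7 Conclusion

Trading precision for batch size relies on thresholds that the backward pass cannot predict. Linear generators provide this only with a key at least proportional to depth. Arbitrary generators need about $\log_2(bP)$ bits. In floating point, efficient generators that work for all polynomial-size networks exist exactly when one-way functions do.

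## Limitations

- **Worst-case networks.** Our witnesses are built against a given generator. They rule out general guarantees, but do not show that typical trained models are biased. We report no training experiments.
- **Remaining gaps.** Theorem 3(b) is open for the uniform grid with unshared thresholds. Theorems 1 and 2 leave logarithmic gaps.
- **Scope.** We do not cover data-dependent thresholds or the rounding of weights and stored activations. Efficiency in Theorem 3 requires fast access to any position, which excludes inherently sequential generators.

## A Proof of Lemma 1

By Cauchy–Schwarz, $(\sum_\nu\Delta_\nu\|v_\nu\|)^2\le4nhV$. Expanding $\mathcal E$ therefore gives

$$\|\mathbb E\mathcal E\|^2\le4nh\delta^2V,\qquad \mathbb E\|\mathcal E\|^2\le V+4nh\delta V.$$

Since the keys are independent,

$$\mathrm{MSE}_b\le\max_k\|\mathbb E\mathcal E_k\|^2+\frac1b\max_k\mathbb E\|\mathcal E_k\|^2. \tag{1}$$

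Substituting the two bounds proves the lemma. ∎

## B Proof of Lemma 3

Use three scratch coordinates $z_1,z_2,z_3$, followed by one coordinate per register. The vector $g_1$ holds zero scratch and the initial register values. Instruction $t$ uses $M_{3t-2},M_{3t-1},M_{3t}$. Each matrix copies any register it does not overwrite, and zeroes any scratch coordinate it does not assign or keep.

**Step 1: Floating-point instructions.** For a gate $r\leftarrow x\wedge\neg y$, the three matrices act as follows:

1. set $z_2=x$ and $z_3=x+y$;
2. keep $z_2,z_3$ and set $z_1=\lambda z_2+z_3$;
3. set $r=\hat z_1-\lambda z_2-z_3$.

If all registers lie in $\{0,\pm1\}$, the only entry that can be off the grid is $z_1$ at layer $3t$. No entry exceeds $\lambda+2$ in magnitude. By Lemma 2, the new register lies in $\{0,\pm1\}$ and has the correct truth value.

For a read, first set $z_2=z_3=r_0$, and use the same second matrix. Then $z_1=\lambda+1$. The third matrix sets $r_1=(\hat z_1-\lambda z_2)/2=\beta_{3t}$.

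**Step 2: Uniform-grid instructions.** The first matrix only copies registers. For a gate, the second sets $(z_1,z_2,z_3)=(\frac{x+y}2,\frac x2,\frac y2)$, and the third sets $r=\hat z_1+\hat z_2-\hat z_3-x$. Lemma 2 applies because thresholds are shared. For a read, set $z_1=r_0/2$ and then $r_1=\hat z_1$.

**Step 3: Output.** By induction, the register magnitudes follow the program, and $r_0$ remains $+1$. Compose the last matrix with the projection onto the register written by the final gate. Lemma 2 gives $Y=C\tau_{3t}$.

**Step 4: Witness conditions.** Without rounding, a gate writes zero for all real inputs. Hence the exact output is zero, and $v_\nu=0$ at all layers before the final gate's layer $3t$. After that layer, all entries are grid points. At layer $3t$, floating point has one relevant rounding with $\Delta_\nu\le2$ and $|v_\nu|=1$. The uniform grid has three, with $\Delta_\nu\le1$ and $|v_\nu|=1$. Thus $V\le1$ in both cases.

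Each matrix is a coordinate projection plus $O(1)$ bounded entries, and all nonzero entries are signed powers of two. A product of complete instructions clears the scratch and keeps or zeroes each register, except that $r_1$ may become $r_0/2$. Its norm is at most 2. Any consecutive product consists of such a product with at most two further matrices on each side, so its norm is bounded. Each matrix has $O(R)$ nonzero entries, which gives the size bound. ∎

## C Proof of Lemma 4

Let $t=\max T$. We construct two witnesses with outputs

$$Y_c=\tau_t\,\mathbf 1\Big\{c+\sum_{i\in T\setminus\{t\}}\beta_i\text{ is odd}\Big\},\qquad c\in\{0,1\}.$$

Then $Y_0-Y_1=\pm\prod_{i\in T}\tau_i$, with a sign depending only on $|T|$. One of the two means therefore has magnitude at least $\frac12|\mathbb E\prod_{i\in T}\tau_i|$.

**Uniform grid.** Use coordinates $(x,a,u)$, with $u=1$ carried unchanged and $a_1=c$. Let $\sigma_i$ alternate between $+1$ and $-1$ along $T\setminus\{t\}$, and vanish elsewhere. Set

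$$x_i=u/2,\qquad a_{i+1}=a_i+\sigma_i\hat x_i\quad(i<t),\qquad x_t=a_t/2.$$

Each layer is linear in the preceding rounded layer. For $i<t$ we have $\hat x_i=\beta_i$, so $a_t$ is an integer with the required parity. Set $a_{t+1}=2\hat x_t-a_t=Y_c$, and carry it to the output with $x=0$.

In exact arithmetic, $2x_t-a_t=0$. Thus the exact output is zero, and only $x_t$ contributes to $V$, giving $V\le2^2/4=1$. Sums of consecutive $\sigma_i$ lie in $\{0,\pm1\}$, so all consecutive matrix products have bounded entries.

**Floating point.** Use five registers $r_0,r_1,a,x,y$ and $5m$ instructions. For each $i\in T\setminus\{t\}$, read $\beta_i$ at time $i/3$ and then execute

$$x\leftarrow a\wedge\neg r_1,\qquad y\leftarrow r_1\wedge\neg a,\qquad x\leftarrow r_0\wedge\neg x,\qquad a\leftarrow x\wedge\neg y.$$

This replaces $a$ by $1\oplus a\oplus\beta_i$. At time $t/3$, execute $x\leftarrow r_0\wedge\neg a$. All other instructions are idle. By Lemma 3, the two initial values of $a$ give $Y_0$ and $Y_1$ in some order. ∎

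## D Proof of Theorem 1

**(a)** Take $m=s+1$ in Lemma 4. The bits $\beta_i$, $i\in I$, are $s+1$ affine functions on $\mathbb F_2^s$, so their linear parts are dependent. Hence some nonempty product $\prod_{i\in T}\tau_i$ is constant over all keys. Lemma 4, whose proof does not use the key distribution, gives floor at least $1/4$.

**(b)** Put $r=\lceil\log_2(8nhb)\rceil$, and identify coordinates with distinct elements of $\mathbb F_{2^r}$. The key holds two field elements $\kappa_i,\kappa_i'$ per layer. Read $\kappa_i+j\kappa_i'$ as an $r$-bit integer $k_{ij}$, and set $\epsilon_{ij}=(k_{ij}+1)/2^r$. This generator is linear, since $\epsilon_{ij}\le\frac12$ exactly when the leading bit of $k_{ij}$ is zero.

Given the preceding layers, the thresholds of a layer are pairwise independent. An entry at relative position $f$ in an interval of length $D\le\Delta_\nu$ rounds up with probability $f+\theta$, where $|\theta|\le2^{-r}$. Its error has conditional mean $\theta D$ and conditional second moment $D^2\big(f(1-f)+\theta(1-2f)\big)$.

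Cross moments within a layer factor conditionally. For positions in different layers, condition on everything before the later layer. Lemma 1 thus applies with $\delta=2^{-r}\le1/(8nhb)$. ∎

## E Proof of Theorem 2

Write $S=2^s$.

**(a)** Small sample spaces must have a biased parity (see Alon et al., 1992). We prove the version we need. For $k\ge1$, take $m=ks+1$ in Lemma 4, and let $\gamma_T=\mathbb E\prod_{i\in T}\tau_i$. Write $\beta(\kappa)=(\beta_i)_{i\in I}$. For independent keys, orthogonality of characters gives

$$2^{-m}\sum_{T\subseteq I}\gamma_T^{2k}=\Pr\big[\beta(\kappa_1)\oplus\cdots\oplus\beta(\kappa_{2k})=0\big].$$

The event on the right occurs whenever the first $k$ keys and the last $k$ keys form the same multiset. There are $K=\binom{S+k-1}{k}$ multisets, so Cauchy–Schwarz bounds its probability below by $1/K$. The empty set contributes $2^{-m}=1/(2S^k)\le1/(2K)$ to the left side. Hence some nonempty $T$ has $\gamma_T^{2k}\ge1/(2K)$.

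Since $K\le(e(S+k)/k)^k$, we obtain

$$\gamma_T^2\ge\frac{k}{2e(S+k)}.$$

Lemma 4 gives a witness of size $O(ks)$ with floor at least $k/(8e(S+k))$. Take $k=\lfloor P/(Cs)\rfloor$ for a sufficiently large constant $C$.

**(b)** We use the sampling argument of Newman (1991). Let $\mathcal N$ be the number of passes of size at most $P$. Listing the shape, nonzero positions and values shows that $A:=\ln(4\mathcal N)=O(P\log P)$. For each key, draw a $P\times P$ table of independent uniform thresholds.

Pinelis (1994, Theorem 3.5) proves the following. If a martingale in a Hilbert space starts at zero and its increments have norms at most $c_1,c_2,\dots$, then its final value $Z$ satisfies

$$\Pr[\|Z\|\ge t]\le2\exp\Big(-\frac{t^2}{2\sum_jc_j^2}\Big).$$

Fix a pass with variance bound $V>0$; a pass with $V=0$ has no error. For one table, the terms $e_\nu v_\nu$ are martingale increments with $\sum_j c_j^2=4V$. Applying the inequality to the average over all $S$ tables gives

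$$\Pr\Big[\Big\|\frac1S\sum_\kappa\mathcal E(\kappa)\Big\|^2\ge\frac{8VA}{S}\Big]\le2e^{-A}.$$

For one table it gives $\Pr[\|\mathcal E\|^2\ge8Vt]\le2e^{-t}$. Integrating yields $\mathbb E\exp(\|\mathcal E\|^2/(16V))\le3$. By independence and Markov's inequality,

$$\Pr\Big[\frac1S\sum_\kappa\|\mathcal E(\kappa)\|^2\ge16V\Big(\ln3+\frac AS\Big)\Big]\le e^{-A}.$$

Over all passes, the total failure probability is at most $3\mathcal Ne^{-A}=3/4$. Fix tables for which none of these events occurs. Then (1) gives $\mathrm{MSE}_b\le V(18/b+24A/S)$. ∎

## F Proof of Theorem 3

We use two standard results, in their versions for circuits.

- **Pseudorandom functions** (Håstad et al., 1999; Goldreich et al., 1986). If one-way functions exist, there is a polynomial-time family $F_\kappa:\{0,1\}^s\to\{0,1\}^s$, with $s$-bit keys, that polynomial-size oracle circuits distinguish from a random function with only negligible advantage.
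- **Distributional inversion** (Impagliazzo and Luby, 1989). Suppose one-way functions do not exist. Let $f_s$ be a polynomial-time family with uniform input $X$, and let $q$ be a polynomial. Then there are polynomial-size randomized circuits $A_s$ such that, for infinitely many $s$, the pairs $(X,f_s(X))$ and $(A_s(f_s(X)),f_s(X))$ are within total variation distance $1/q(s)$.

**(a)** Set $\epsilon_{ij}=(F_\kappa(i,j)+1)/2^s$, reading the output as an integer. For large $s$, all positions of a polynomial-size pass fit in $s$ bits; other positions may receive any fixed threshold.

With a random function in place of $F_\kappa$, the calculation in Appendix D gives the conditions of Lemma 1 with $\delta=2^{-s}$. At positions with nonzero $\Delta_\nu$, the quantities $e_\nu/\Delta_\nu$ and their pairwise products lie in $[-1,1]$. A polynomial-size oracle circuit can compute them by running the pass.

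Their expectations therefore change negligibly when $F_\kappa$ is used. This holds uniformly over passes and positions, since the worst choice for each $s$ can be built into the circuit. Lemma 1 proves (a).

**(b)** Fix an efficient generator. We predict it by sampling a key consistent with past observations, following the extrapolation idea of Impagliazzo and Levin (1990). The network needs enough layers to run the predictor, while the thresholds may depend on the network's shape. We therefore invert for many shapes at once.

**Step 1: The function to invert.** Let $m$ be the power of two in $[50s,100s)$. For $\ell,t\in\{1,\dots,m\}$, put $H=2^\ell$ and

$$B^\ell_t(\kappa)=\mathbf 1\{\Gamma(\kappa;\,3mH,\,H,\,3tH,\,1)\le\tfrac12\}.$$

Define

$$f_s(\kappa,\ell,t)=\big(\ell,\,t,\,B^\ell_1(\kappa),\dots,B^\ell_{t-1}(\kappa)\big).$$

All integers have $O(s)$ bits, so $f_s$ is computable in polynomial time. Apply distributional inversion with error at most $1/(100m^2)$, and fix a large $s$ for which it succeeds. The pair $(\ell,t)$ is uniform and is part of the output. Conditional on any value of this pair, the error is therefore at most $1/100$.

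**Step 2: The predictor.** Given $B^\ell_1,\dots,B^\ell_{t-1}$, run the inverter to obtain a key $\kappa'$, and output $B^\ell_t(\kappa')$. This takes at most $G(s)$ gates of the form $x\wedge\neg y$, for a polynomial $G$ independent of $\ell$ and $t$.

Now choose the least $\ell$ with $H=2^\ell\ge G(s)+m+10$. Then $H$ is polynomial in $s$, and $\ell\le m$ for large $s$.

**Step 3: A predictable position.** The bits $B^\ell_1,\dots,B^\ell_m$ have joint entropy at most $s$. By the chain rule, some $B^\ell_t$ has entropy at most $1/50$ given its predecessors. Let $\pi$ be its conditional probability of being 1.

Binary entropy is at least $4\pi(1-\pi)$. An independent sample from the exact conditional distribution thus disagrees with $B^\ell_t$ with probability $\mathbb E[2\pi(1-\pi)]\le1/100$. Using the inverter adds at most $1/100$. Fixing its random bits gives a deterministic circuit whose output $C$ satisfies

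$$\Pr[C\ne B^\ell_t]\le1/50.$$

**Step 4: The witness.** Use a program with $mH$ instructions and $H-3$ registers. Read at times $H,2H,\dots,(t-1)H$, and copy each bit to its own register with the next instruction. Then evaluate the predictor, which finishes before time $tH$ by the choice of $H$.

At time $tH$, apply a final gate of the form required by Lemma 3. Build two versions, with results $C$ and $1-C$, and idle afterwards. Lemma 3 gives two polynomial-size witnesses of depth $3mH$ and width $H$. For this shape, $\beta_{3jH}=B^\ell_j(\kappa)$ for every $j$, so the predictor receives the intended bits.

With $\tau=2B^\ell_t-1$, their outputs are $Y=C\tau$ and $Y'=(1-C)\tau$. Hence

$$\mathbb EY-\mathbb EY'=\mathbb E[(2C-1)\tau]=1-2\Pr[C\ne B^\ell_t]\ge0.96.$$

One of the two witnesses has floor at least $0.48^2>1/5$. The grid was used only through Lemma 3, so the argument also covers shared thresholds on the uniform grid. ∎

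## G Proof of Proposition 1

Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\Lambda(z)=\max(0,1-|z|)$. SR sends $z$ to the integer $j$ with probability $\Lambda(z-j)$. Poisson summation gives an identity familiar from dithered quantization (Gray and Stockham, 1993):

$$\mathbb E\,\mathrm e\big(\xi\,\mathbb Q(z,\epsilon)\big)=\sum_{j\in\mathbb Z}\Lambda(z-j)\,\mathrm e(\xi j)=\sum_{l\in\mathbb Z}\operatorname{sinc}^2(\xi+l)\,\mathrm e\big((\xi+l)z\big),$$

where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The coefficients are nonnegative, and setting $z=0$ shows that they sum to one.

Averaging over the independent thresholds of one layer therefore turns a character $\mathrm e(\langle\xi,g_{i+1}\rangle)$ into a convex combination of characters of $g_i$. Working back from the output, $\mathbb E[(-1)^Y\mid x,y]$ is a convex combination of functions of the form

$$\omega\prod_{j=1}^k u_j^{x_j}w_j^{y_j},\qquad |\omega|=|u_j|=|w_j|=1.$$

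The correlation of such a function with $(-1)^{\sum_jx_jy_j}$ has magnitude

$$\prod_{j=1}^k\frac{|1+u_j+w_j-u_jw_j|}{4}\le\prod_{j=1}^k\frac{|1+u_j|+|1-u_j|}{4}\le2^{-k/2}.$$

Convex combinations obey the same bound. The agreement probability equals one half plus half the correlation, which proves the claim. ∎
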